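# HYBRID STEEPEST-DESCENT METHOD WITH A CONTINUOUS UNIFORMLY ACCRETIVE MAPPING AND INTERMITTENT WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities over the common fixed points of countably many nonexpansive mappings on a real reflexive, strictly convex Banach space with a uniformly Gâteaux differentiable norm. Buong, Ha and Thuy proved strong convergence of a hybrid steepest-descent method for a particular convergent system of weights, under assumptions on the governing mapping $F$ that make $I-F$ a contraction. With the same step sizes, we prove strong convergence for every continuous uniformly accretive $F$ of linear growth. If long steps are subdivided, which happens only finitely often, no growth or boundedness assumption is needed. The weights need not converge. Among uniformly summable weights that keep a fixed share on the identity, we characterize those for which the method always converges; one mapping per iteration is enough. An example shows that continuity cannot be weakened to demicontinuity.

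## 1. Introduction

Throughout, $E$ is a real smooth Banach space and $j:E\to E^*$ is its normalized duality mapping, determined by $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$. A mapping $T:E\to E$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. A mapping $F:E\to E$ is called *accretive*, *$\eta$-strongly accretive* or *$\gamma$-strictly pseudocontractive* if, respectively,

$$\langle Fx-Fy,j(x-y)\rangle\ge0,\qquad \langle Fx-Fy,j(x-y)\rangle\ge\eta\|x-y\|^2,$$
$$\langle Fx-Fy,j(x-y)\rangle\le\|x-y\|^2-\gamma\|(I-F)x-(I-F)y\|^2$$

for all $x,y$, where $\eta>0$ and $\gamma\in(0,1)$. It is *uniformly accretive on* $D\subset E$ if

$$\inf\{\langle Fx-Fy,j(x-y)\rangle:\ x,y\in D,\ \|x-y\|\ge\varepsilon\}>0\quad\text{for every }\varepsilon>0.$$

Let $T_1,T_2,\dots$ be nonexpansive mappings on $E$ with $C:=\bigcap_{i\ge1}\mathrm{Fix}(T_i)\ne\emptyset$. We consider the variational inequality of Aoyama, Iiduka and Takahashi [1]: find $p^*\in C$ such that

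$$\langle Fp^*,j(p^*-q)\rangle\le0,\qquad\forall\,q\in C.\tag{1.1}$$

In Hilbert spaces, with $F$ strongly monotone and Lipschitz continuous, Yamada [20] introduced the hybrid steepest-descent method for finite families. Iemoto and Takahashi [13] treated countable ones, using step sizes $\lambda_k\in(0,1)$ subject only to

(L1) $\lim_{k\to\infty}\lambda_k=0$,

(L2) $\sum_{k=1}^\infty\lambda_k=\infty$.

Buong, Ha and Thuy [6] considered a reflexive, strictly convex space with a uniformly Gâteaux differentiable norm. For $\alpha_i\in(0,1)$ and a sequence $s_i$ strictly decreasing to $0$, they put

$$x_{k+1}=(I-\lambda_kF)\tilde S_kx_k,\qquad \tilde S_k=\sum_{i=1}^k\frac{s_{i-1}-s_i}{s_0-s_k}\big((1-\alpha_i)I+\alpha_iT_i\big).\tag{1.2}$$

Their Theorem 3.3 states that $x_k\to p^*$ under (L1)–(L2), if $F$ is $\eta$-strongly accretive and $\gamma$-strictly pseudocontractive with $\eta+\gamma>1$.

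We address two restrictions in this theorem. The first is that $I-F$ must be a contraction. Contractivity also underlies the reduction of the hybrid method to Halpern's iteration by Aoyama and Kimura [2], which uses a technique of Suzuki [18]. Other classes of mappings have been treated in smaller classes of spaces. Chidume, Chidume and Ali [8] allow Lipschitz strongly accretive $F$ in $q$-uniformly smooth spaces, and Cegielski, Gibali, Reich and Zalas [7] handle continuous $F$ in Euclidean spaces by a method with normalized steps. For the unconstrained problem $C=E$, convergence is known for bounded demicontinuous mappings in uniformly smooth spaces [15] and for uniformly continuous mappings in normed spaces [9], under conditions of strong accretivity type.

The second restriction concerns the weights. Those in (1.2) converge, and the $k$-th iteration evaluates $k$ mappings. For Halpern's iteration, Aoyama and Toyoda [3, Theorem 4.1] allow nonconvergent weights, bounded below for each $T_i$, but they require uniform convexity.

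We relax both restrictions in the full class of spaces of [6]. Put $T_0=I$ and

$$S_k=\sum_{i=0}^\infty\beta_{k,i}T_i,\qquad\beta_{k,i}\ge0,\quad\sum_{i=0}^\infty\beta_{k,i}=1.\tag{1.3}$$

Since $C\neq\emptyset$, the series converges pointwise, and $S_k$ is a nonexpansive mapping that fixes each point of $C$. We use the conditions

(W1) $\inf_k\beta_{k,0}>0$,

(W2) $\lim_{n\to\infty}\sup_k\sum_{i>n}\beta_{k,i}=0$,

(W3) for each $i\ge1$ there is an integer $L_i\ge0$ with $\liminf_{k\to\infty}\sum_{l=0}^{L_i}\beta_{k+l,i}>0$.

Condition (W3) is a form of the intermittent control used in projection algorithms [4].

The mappings in (1.2) satisfy these conditions. Indeed, $\beta_{k,0}\ge(1-\alpha_1)(s_0-s_1)/s_0$, the tail in (W2) is at most $s_n/(s_0-s_1)$, and we may take $L_i=0$. The conditions also hold for

$$S_k=\frac{i\,I+T_i}{i+1},\qquad\text{where $2^{i-1}$ is the largest power of $2$ dividing $k$},\tag{1.4}$$

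which uses one mapping per iteration.

The *plain method* is

$$x_1\in E,\qquad x_{k+1}=(I-\lambda_kF)S_kx_k.\tag{1.5}$$

The *subdivided method* splits the step $\lambda_k$ when it would move the point too far. Given $x_k$, start from $u_0=S_kx_k$ and compute, for $m=0,1,\dots$,

$$t_m=\min\Big\{\lambda_k-\sum_{l<m}t_l,\ \frac{\sqrt{\lambda_{k+m}}}{\|Fu_m\|}\Big\},\qquad u_{m+1}=u_m-t_mFu_m,\tag{1.6}$$

where the quotient is $+\infty$ if $Fu_m=0$. As soon as $t_0+\dots+t_m=\lambda_k$, set $x_{k+1}=u_{m+1}$. This is exactly the step (1.5) whenever $\|FS_kx_k\|\le\lambda_k^{-1/2}$. The rule uses no constant or modulus of $F$.

Our main result, Theorem 3.5, concerns the spaces of [6] under (L1)–(L2) and (W1)–(W3). If $F$ is continuous and uniformly accretive on $E$, the subdivided method converges strongly to $p^*$ and coincides with (1.5) from some iteration on. Here $F$ may be unbounded on bounded sets. If $F$ also has linear growth, the plain method itself converges. A $\gamma$-strictly pseudocontractive mapping is $(1+1/\gamma)$-Lipschitz, so this contains [6, Theorem 3.3] and shows that the condition $\eta+\gamma>1$ can be deleted there.

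Section 2 collects the tools and Section 3 proves the convergence theorems. Section 4 gives an application and shows that (W3) is necessary and that demicontinuity of $F$ is not enough.

## 2. Preliminaries

We write $B(p,r)$ for the closed ball with center $p$ and radius $r$. The mapping $j$ is homogeneous and norm-to-weak$^*$ continuous, and

$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x+y)\rangle,\qquad\forall\,x,y\in E.\tag{2.1}$$

The space $E$ is strictly convex if its unit sphere contains no nontrivial segment. Its norm is uniformly Gâteaux differentiable if, for each $h$, the limit $\lim_{t\to0}(\|x+th\|-\|x\|)/t$ exists uniformly for $\|x\|=1$. In that case $x\mapsto\langle h,j(x)\rangle$ is uniformly continuous on bounded sets for each $h\in E$.

**Lemma 2.1.** *Let $E$ be reflexive and strictly convex with a uniformly Gâteaux differentiable norm. For each $u\in E$ there is $p\in C$ such that*

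$$\langle u-p,j(q-p)\rangle\le0,\qquad\forall\,q\in C.\tag{2.2}$$

Indeed, $C$ is the fixed point set of the nonexpansive mapping $\sum_{i\ge1}2^{-i}T_i$ by [5, Lemma 3]. The lemma is then the case $F=I-u$ of [6, Lemma 3.1], a form of the theorems of Reich [17] and Takahashi and Ueda [19].

A set-valued operator $A$ is accretive if $\langle a-a',j(x-x')\rangle\ge0$ whenever $a\in Ax$ and $a'\in Ax'$. It is $m$-accretive if, in addition, $I+tA$ is onto for some, equivalently every, $t>0$.

**Lemma 2.2.** ([14]) *If $A$ is $m$-accretive and $F:E\to E$ is continuous and accretive, then $A+F$ is $m$-accretive.*

**Lemma 2.3.** ([11]) *If $\varphi:E\to[0,\infty)$ is continuous, there is $v\in E$ with $\varphi(w)\ge\varphi(v)-\frac12\|w-v\|$ for all $w\in E$.*

**Lemma 2.4.** *Let $F:E\to E$ be accretive.*

(i) *If $F$ is uniformly accretive on $B(p,2r)$ and $0<\varepsilon\le r$, there is $c>0$ such that $\langle Fx-Fz,j(x-z)\rangle\ge c\|x-z\|$ whenever $z\in B(p,r)$, $x\in E$ and $\|x-z\|\ge\varepsilon$.*

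(ii) *If $F$ is uniformly accretive on $E$, there is $\eta>0$ such that $\langle Fx-Fz,j(x-z)\rangle\ge\eta\|x-z\|^2$ whenever $\|x-z\|\ge1$.*

*Proof.* Put $d=\|x-z\|$, $e=(x-z)/d$ and $g(s)=\langle F(z+se),j(e)\rangle$. Then $g$ is nondecreasing and $\langle Fx-Fz,j(x-z)\rangle=d\,(g(d)-g(0))$. In (i), $g(\varepsilon)-g(0)$ has a positive lower bound independent of $z$ and $e$. In (ii), $g(s+1)-g(s)\ge c_1>0$ for all $s,z,e$, so $g(d)-g(0)\ge c_1\lfloor d\rfloor\ge c_1d/2$. $\square$

Let $\Omega$ be the compact space of free ultrafilters on $\mathbb N$. For a bounded real sequence $\{c_k\}$, the function $\omega\mapsto\lim_\omega c_k$ is continuous on $\Omega$. The shift $k\mapsto k+1$ induces a homeomorphism $\sigma$ of $\Omega$, and $\lim_{\sigma\omega}c_k=\lim_\omega c_{k+1}$. The next lemma is a version of Šmulyan's criterion.

**Lemma 2.5.** *Let the norm of $E$ be uniformly Gâteaux differentiable, let $\{y_k\}\subset E$ and $\{f_k\}\subset E^*$ be bounded, and let $\omega\in\Omega$. If $\lim_\omega(\|y_k\|^2-2\langle y_k,f_k\rangle+\|f_k\|^2)=0$, then $\lim_\omega\langle h,f_k-j(y_k)\rangle=0$ for all $h\in E$.*

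*Proof.* For $t>0$, by (2.1),

$$2\langle y_k+th,f_k\rangle-\|f_k\|^2\le\|y_k+th\|^2\le\|y_k\|^2+2t\langle h,j(y_k+th)\rangle.$$

Hence $\lim_\omega\langle h,f_k\rangle\le\lim_\omega\langle h,j(y_k+th)\rangle$. Let $t\downarrow0$, and then replace $h$ by $-h$. $\square$

## 3. Main results

We begin with $F=I-u$, for which (1.5) is Halpern's iteration [12]. Minimizing a generalized limit of squared distances is a standard device (see [19]). It is normally applied to an approximate fixed point sequence, which is not available to us beforehand. Instead, we follow a penalized minimum value along the shift of $\Omega$.

**Theorem 3.1.** *Let $E$ be reflexive and strictly convex with a uniformly Gâteaux differentiable norm. Let $S_k$ be given by (1.3), and assume (L1)–(L2) and (W1)–(W3). If $u\in E$ and $p\in C$ satisfy (2.2), then for every $w_1\in E$ the sequence*

$$w_{k+1}=\lambda_ku+(1-\lambda_k)S_kw_k\tag{3.1}$$

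*converges strongly to $p$.*

*Proof.* We have $\|w_{k+1}-p\|\le\max\{\|u-p\|,\|w_k-p\|\}$. So $\{w_k\}$ is bounded and $w_{k+1}-S_kw_k\to0$. Put

$$h=u-p,\qquad a_k=\|w_k-p\|^2,\qquad b_k=\langle h,j(w_k-p)\rangle.$$

By (2.1),

$$a_{k+1}\le(1-\lambda_k)a_k+2\lambda_kb_{k+1}.\tag{3.2}$$

Suppose that $a:=\limsup_ka_k>0$, and consider the compact set

$$K=\{\omega\in\Omega:\ \lim\nolimits_\omega a_k=a,\ \ \lim\nolimits_\omega b_k\ge a/2\}.$$

*Step 1: $K\ne\emptyset$.* It suffices to show that, for every $\varepsilon>0$, the inequality $\min\{a_k,2b_k\}>a-\varepsilon$ holds for infinitely many $k$. If it does not, (3.2) gives

$$(a_{k+1}-a+\varepsilon)^+\le(1-\lambda_k)(a_k-a+\varepsilon)^+$$

for all large $k$. Then (L2) yields $a\le a-\varepsilon$, which is impossible.

*Step 2: $\sigma^{-1}K\subset K$.* Let $\sigma\omega\in K$. Then

$$a=\lim\nolimits_\omega\|S_kw_k-p\|^2\le\lim\nolimits_\omega a_k\le a.$$

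Put $f_k=j(S_kw_k-p)$ and $\beta=\inf_k\beta_{k,0}>0$. Since $\|T_iw_k-p\|\le\|w_k-p\|$ for all $i\ge0$,

$$\|f_k\|^2=\langle S_kw_k-p,f_k\rangle\le\beta\langle w_k-p,f_k\rangle+(1-\beta)\|w_k-p\|\,\|f_k\|.$$

It follows that $\lim_\omega\langle w_k-p,f_k\rangle=a$. Lemma 2.5 with $y_k=w_k-p$, together with $w_{k+1}-S_kw_k\to0$, gives

$$\lim\nolimits_\omega b_k=\lim\nolimits_\omega\langle h,f_k\rangle=\lim\nolimits_\omega b_{k+1}\ge a/2.$$

Thus $\omega\in K$.

*Step 3: a penalized minimum.* Choose $\rho>0$ such that $|\langle h,j(w_k-z)\rangle-b_k|\le a/4$ for all $k$ and all $z\in B(p,\rho)$. With $\kappa=a/\rho^2$, define

$$\Phi_\omega(z)=\lim\nolimits_\omega\|w_k-z\|^2+\kappa\|z-p\|^2,\qquad\psi(\omega)=\min_{z\in E}\Phi_\omega(z).$$

The minimum is attained because $\Phi_\omega$ is convex, continuous and coercive and $E$ is reflexive. As an infimum of continuous functions, $\psi$ is upper semicontinuous on $\Omega$.

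We claim that *for $\omega\in K$, no minimizer $z$ of $\Phi_\omega$ belongs to $C$.* First, $\kappa\|z-p\|^2\le\Phi_\omega(p)=a$, so $z\in B(p,\rho)$. Next, for $t>0$, by (2.1),

$$0\le\frac{\Phi_\omega(z+th)-\Phi_\omega(z)}{2t}\le-\lim\nolimits_\omega\langle h,j(w_k-z-th)\rangle+\kappa\langle h,j(z-p+th)\rangle.$$

Letting $t\downarrow0$, we get

$$\kappa\langle u-p,j(z-p)\rangle\ge\lim\nolimits_\omega\langle h,j(w_k-z)\rangle\ge a/4>0.$$

By (2.2), $z\notin C$.

*Step 4: the effect of the shift.* For $\omega\in\Omega$, put $\beta_{\omega,i}=\lim_\omega\beta_{k,i}$ and $S_\omega=\sum_{i\ge0}\beta_{\omega,i}T_i$. By (W2), $\lim_\omega\sum_i|\beta_{k,i}-\beta_{\omega,i}|=0$. Hence $\sum_i\beta_{\omega,i}=1$ and $\lim_\omega\|S_kz-S_\omega z\|=0$ for each $z\in E$. Therefore

$$\lim\nolimits_{\sigma\omega}\|w_k-S_\omega z\|=\lim\nolimits_\omega\|S_kw_k-S_kz\|\le\lim\nolimits_\omega\|w_k-z\|.$$

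Also $\|S_\omega z-p\|\le\|z-p\|$. Since $\beta_{\omega,0}>0$ and $E$ is strictly convex, this last inequality is strict if $T_iz\ne z$ for some $i$ with $\beta_{\omega,i}>0$. We conclude that $\psi(\sigma\omega)\le\psi(\omega)$, and that the following holds.

$(*)$ *If $\psi(\sigma\omega)=\psi(\omega)$ and $z$ minimizes $\Phi_\omega$, then $T_iz=z$ whenever $\beta_{\omega,i}>0$, and $z=S_\omega z$ minimizes $\Phi_{\sigma\omega}$.*

*Step 5: conclusion.* Let $K_0$ be the nonempty compact set of maximizers of $\psi$ on $K$. Steps 2 and 4 give $\sigma^{-1}K_0\subset K_0$. The nonempty compact sets $\sigma^{-m}K_0$, $m\ge0$, therefore decrease, and so they have a common point $\omega$. For this $\omega\in K$, the value $\psi(\sigma^m\omega)$ is the same for all $m\ge0$.

Let $z$ minimize $\Phi_\omega$. Applying $(*)$ repeatedly, we see that $T_iz=z$ whenever $\lim_\omega\beta_{k+m,i}>0$ for some $m\ge0$. By (W3), this is so for every $i\ge1$. Thus $z\in C$, contrary to Step 3. Hence $a=0$. $\square$

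We turn to general $F$. The next three lemmas hold in every smooth Banach space. Without uniform continuity we cannot compare the values of $F$, or of $j$, at successive iterates. We avoid doing so by translating the reference point.

**Lemma 3.2.** *Let $x,v,g\in E$ and $t\ge0$. Put $z=v-tg+tFx$ and $d=\|(x-tFx)-(v-tg)\|$. Then $d=\|x-z\|$ and*

$$d^2+t\langle Fx-Fz,j(x-z)\rangle\le d\,\big(\|x-v\|+t\|Fz-g\|\big).\tag{3.3}$$

*In particular, if $F$ is accretive, then*

$$\|x-tFx-v\|\le\|x-v\|+t\|F(v+tFx)\|.\tag{3.4}$$

*Proof.* We have $x-z=(x-tFx)-(v-tg)$, and hence

$$x-z+t(Fx-Fz)=x-v-t(Fz-g).$$

Applying the functional $j(x-z)$ gives (3.3). Taking $g=0$ gives (3.4). $\square$

The following lemma is what removes the growth assumption.

**Lemma 3.3.** *Let $F:E\to E$ be continuous and accretive, and let $u_{m+1}=u_m-t_mFu_m$ with $t_m\ge0$. If $\sum_mt_m<\infty$ and $t_mFu_m\to0$, then $\{u_m\}$ converges strongly. Consequently, under (L1)–(L2), the loop (1.6) stops after finitely many steps.*

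*Proof.* Let $v\in E$. For every sufficiently small $\rho>0$, there are $M$ and $m_0$ such that $\|F\|\le M$ on $B(v,2\rho)$ and $t_m\|Fu_m\|\le\rho$ for $m\ge m_0$. By (3.4),

$$\|u_{m+1}-w\|\le\|u_m-w\|+Mt_m,\qquad w\in B(v,\rho),\ m\ge m_0.$$

Since $v$ is arbitrary, the finite limit $\varphi(w)=\lim_m\|u_m-w\|$ exists for every $w\in E$. Moreover,

$$\varphi(w)\le\|u_m-w\|+M\sum_{l\ge m}t_l,\qquad w\in B(v,\rho),\ m\ge m_0.\tag{3.5}$$

The function $\varphi$ is $1$-Lipschitz. Now take $v$ from Lemma 2.3, and suppose that $\varphi(v)>0$. Choose $\rho<\varphi(v)$ as above, and for large $m$ put $v_m=v+\rho(u_m-v)/\|u_m-v\|$. By (3.5),

$$\varphi(v)-\frac\rho2\le\varphi(v_m)\le\|u_m-v\|-\rho+M\sum_{l\ge m}t_l.$$

The right-hand side tends to $\varphi(v)-\rho$, a contradiction. Thus $\varphi(v)=0$, that is, $u_m\to v$.

If the loop (1.6) never stopped, we would have $\sum_mt_m\le\lambda_k$ and $t_m\|Fu_m\|=\sqrt{\lambda_{k+m}}\to0$. Then $\{u_m\}$ would converge, so $\{Fu_m\}$ would be bounded. This gives $\sum_m\sqrt{\lambda_{k+m}}<\infty$, contrary to (L2). $\square$

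Next we compare the hybrid method with a Halpern sequence, as is done for contractions in [18, 2].

**Lemma 3.4.** *Let $\{S_k\}$ be any sequence of nonexpansive mappings on $E$, and assume (L1)–(L2). Let $F:E\to E$ be accretive, continuous at $p$, and uniformly accretive on some ball $B(p,2r)$, $r>0$. Suppose that a sequence (3.1) with $u=p-Fp$ converges strongly to $p$.*

*Let $x_{k+1}=u_{k,m_k}$, where*

$$u_{k,0}=S_kx_k,\qquad u_{k,m+1}=u_{k,m}-t_{k,m}Fu_{k,m},\qquad t_{k,m}\ge0,\qquad\sum_{m<m_k}t_{k,m}=\lambda_k.$$

*If $\max_{m<m_k}t_{k,m}\|Fu_{k,m}\|\to0$ as $k\to\infty$, then $x_k\to p$.*

*Proof.* Write (3.1) as

$$w_{k+1}=S_kw_k-\lambda_kg_k,\qquad g_k=Fp+S_kw_k-p.$$

Since $w_k\to p$ and $\lambda_k\to0$, we have $S_kw_k\to p$ and $g_k\to Fp$. Put

$$v_{k,m}=S_kw_k-\sum_{l<m}t_{k,l}\,g_k,\qquad z_{k,m}=v_{k,m+1}+t_{k,m}Fu_{k,m},\qquad d_{k,m}=\|u_{k,m}-v_{k,m}\|.$$

The points $v_{k,m}$ lie on the segment from $S_kw_k$ to $w_{k+1}$. Hence $\max_{m<m_k}\|z_{k,m}-p\|\to0$.

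Fix $\varepsilon\in(0,r]$ and take $c$ from Lemma 2.4(i). For all large $k$ and all $m<m_k$, we have $z_{k,m}\in B(p,r)$ and $\|Fz_{k,m}-g_k\|\le c/2$. Apply (3.3) with $x=u_{k,m}$, $v=v_{k,m}$, $g=g_k$ and $t=t_{k,m}$. If $d_{k,m+1}\ge\varepsilon$, it gives

$$d_{k,m+1}+ct_{k,m}\le d_{k,m}+ct_{k,m}/2.$$

So in every case $d_{k,m+1}\le\max\{\varepsilon,\ d_{k,m}-ct_{k,m}/2\}$. Since $d_{k,0}\le\|x_k-w_k\|$, induction on $m$ yields

$$\|x_{k+1}-w_{k+1}\|\le\max\{\varepsilon,\ \|x_k-w_k\|-c\lambda_k/2\}$$

for all large $k$. By (L2), $\|x_k-w_k\|\le\varepsilon$ from some index on. As $\varepsilon$ is arbitrary, $x_k\to p$. $\square$

We can now prove the main theorem.

**Theorem 3.5.** *Let $E$ be a real reflexive and strictly convex Banach space with a uniformly Gâteaux differentiable norm, and let $\{T_i\}_{i\ge1}$ be nonexpansive mappings on $E$ with $C\ne\emptyset$. Let $\lambda_k\in(0,1)$ satisfy (L1)–(L2), and let $S_k$ be given by (1.3) with (W1)–(W3). Let $F:E\to E$ be continuous and satisfy one of the following conditions:*

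(F1) *$F$ is uniformly accretive on $E$;*

(F2) *$F$ is accretive, (1.1) has a solution, and $F$ is uniformly accretive on some ball of positive radius centered at that solution.*

*Then (1.1) has exactly one solution $p^*$, and the following hold for every $x_1\in E$.*

(i) *The subdivided method (1.6) is well defined and converges strongly to $p^*$. All but finitely many of its iterations consist of the single step (1.5).*

(ii) *The plain method (1.5) converges strongly to $p^*$ if and only if $\lambda_kFS_kx_k\to0$.*

(iii) *If (F1) holds and $\sup_{x\in E}\|Fx\|/(1+\|x\|)<\infty$, the plain method converges strongly to $p^*$.*

*Proof.* We first show that (F1) implies (F2). Only the existence of a solution needs proof. Put

$$Ap=\{a\in E:\ \langle a,j(q-p)\rangle\le0\ \ \forall\,q\in C\}\quad\text{for }p\in C,$$

and $Ap=\emptyset$ otherwise. This operator is accretive, and it is $m$-accretive by Lemma 2.1. By Lemma 2.2 there are $p_n\in C$ with $0\in p_n+n(A+F)p_n$, that is,

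$$\langle Fp_n+p_n/n,\ j(p_n-q)\rangle\le0,\qquad\forall\,q\in C.\tag{3.6}$$

For a fixed $q\in C$, this gives $\langle Fp_n-Fq,j(p_n-q)\rangle\le(\|Fq\|+\|q\|)\|p_n-q\|$. So $\{p_n\}$ is bounded by Lemma 2.4(ii). Adding two instances of (3.6), we obtain

$$\langle Fp_n-Fp_m,j(p_n-p_m)\rangle\le\|p_n/n-p_m/m\|\,\|p_n-p_m\|\to0\qquad(n,m\to\infty).$$

By (F1), $\{p_n\}$ is a Cauchy sequence. Its limit lies in the closed set $C$ and solves (1.1), by (3.6).

Assume now (F2), with solution $p^*$. Any solution $p'$ satisfies $\langle Fp'-Fp^*,j(p'-p^*)\rangle\le0$, so $p'=p^*$ by Lemma 2.4(i). Inequality (1.1) is (2.2) with $p=p^*$ and $u=p^*-Fp^*$. By Theorem 3.1, the corresponding Halpern sequence converges to $p^*$. Thus Lemma 3.4 applies with $p=p^*$.

(i) The method is well defined by Lemma 3.3. Each step of its $k$-th iteration has length at most $\sup_{n\ge k}\sqrt{\lambda_n}$, which tends to $0$. By Lemma 3.4, $x_k\to p^*$. Then $S_kx_k\to p^*$ and $FS_kx_k\to Fp^*$. Hence $\|FS_kx_k\|\le\lambda_k^{-1/2}$ for all large $k$.

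(ii) Sufficiency is Lemma 3.4 with $m_k=1$. Conversely, $x_k\to p^*$ implies $FS_kx_k\to Fp^*$, and so $\lambda_kFS_kx_k\to0$.

(iii) Choose $M$ with $\|Fx\|\le M(1+\|x-p^*\|)$ for all $x$. Take $\eta$ from Lemma 2.4(ii), and put $d_k=\|x_k-p^*\|$. If $d_{k+1}\ge1$, then (3.3) with $x=S_kx_k$, $v=p^*$, $g=0$ and $t=\lambda_k$ gives

$$(1+\eta\lambda_k)d_{k+1}\le d_k+\lambda_k\|F(p^*+\lambda_kFS_kx_k)\|\le d_k+\lambda_kM+\lambda_k^2M^2(1+d_k).$$

Choose $k_0$ with $\lambda_kM^2\le\eta/2$ for $k\ge k_0$, and put $R=\max\{d_{k_0},\,1+2M/\eta\}$. If $k\ge k_0$ and $d_k\le R$, the right-hand side is at most $(1+\eta\lambda_k)R$. So $d_{k+1}\le R$, and this also holds trivially when $d_{k+1}<1$. Thus $\{x_k\}$ and $\{FS_kx_k\}$ are bounded, and (ii) applies. $\square$

**Remark 3.6.** Conditions (W1)–(W3) enter this proof only through Theorem 3.1. When $E$ is uniformly convex with a uniformly Gâteaux differentiable norm, we may use [3, Theorem 4.1] in its place. Theorem 3.5 then also holds for the weights considered there, which need not satisfy (W2). We do not know whether (W2) can be dropped in general.

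## 4. Application and examples

Consider the minimization of a differentiable strictly convex function $\varphi:\mathbb R^n\to\mathbb R$ over $C=\bigcap_{i\ge1}C_i$, where the sets $C_i$ are closed and convex. Assume that a minimizer exists. The gradient $F=\varphi'$ is continuous and strictly monotone, so by compactness it is uniformly accretive on every ball. Thus (F2) holds. With $T_i=P_{C_i}$ and the weights (1.4), the subdivided method converges to the minimizer from every starting point. Each iteration uses one projection, and all but finitely many use one gradient.

Some safeguard such as (1.6) is needed when $F$ grows quickly. Take $E=\mathbb R$, $T_i=I$, $Fx=x+x^3$, $\lambda_k=1/(k+1)$ and $x_1=3$. For the plain method, induction gives $x_k^2\ge3(k+1)$ and $|x_{k+1}|\ge2|x_k|$.

The next result shows that, given (W1)–(W2), condition (W3) is necessary and sufficient for the conclusions of Theorem 3.5 to hold for all data and all admissible step sizes.

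**Proposition 4.1.** *If (W3) fails, there are nonexpansive mappings $T_i$ on $\mathbb R$ with $C=\{0\}$, and step sizes satisfying (L1)–(L2), such that neither method converges to $p^*=0$ for $Fx=x-1$ and $x_1=0$.*

*Proof.* Let (W3) fail for the index $i$. Choose disjoint blocks $I_n$ of $n$ consecutive integers, $n\ge2$, with $\sum_{k\in I_n}\beta_{k,i}\le1/n$. Put $\lambda_k=1/n$ on $I_n$ and $\lambda_k=1/(k+1)$ elsewhere. Take $T_i=0$ and $T_l=I$ for $l\ne i$. The iterates stay in $[0,1]$, the two methods coincide, and

$$1-x_{k+1}\le(1-\lambda_k)(1-x_k)+\beta_{k,i}.$$

Immediately after $I_n$ we have $1-x_k\le(1-1/n)^n+1/n$. Hence $\limsup_kx_k\ge1-1/e$. $\square$

A mapping is *demicontinuous* if it is norm-to-weak continuous. This is the continuity assumption of [15] in uniformly smooth spaces. In the present class of spaces it does not suffice, whatever the step sizes.

**Theorem 4.2.** *There exist a reflexive, strictly convex space $E$ with a uniformly Gâteaux differentiable norm, a nonexpansive $T:E\to E$ with $T0=0$, and a demicontinuous strongly accretive $F:E\to E$ with $F0=0$ and $\sup_x\|Fx-x\|\le1$, which have the following property.*

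*Let $T_i=T$ and $\alpha_i=1/2$ for all $i$, so that $p^*=0$. For every sequence $\lambda_k\in(0,1)$ satisfying (L1)–(L2), there are starting points arbitrarily close to $0$ for which the sequence (1.2) is bounded but has no subsequence converging weakly to $0$.*

*Proof.* *The space.* Let $E=\mathbb R\times\ell_2$, with elements $v=(s,z)$ and Hilbert norm $|\cdot|$. Identify $E^*$ with $E$ through the inner product, and let $e_n$, $n\ge1$, be the unit vectors of $\ell_2$. Define a strictly convex norm $N$ by

$$N(s,z)^2=s^2+|s||z|+|z|^2=\tfrac12(|s|+|z|)^2+\tfrac12|v|^2.$$

Its dual norm $N_*$ is smooth, and $|f|^2\le\frac32N_*(f)^2$. For $f=(f_n)_{n\ge0}$, put $Df=(16^{-n}f_n)_{n\ge0}$. Equip $E$ with the norm $\|\cdot\|$ whose dual norm is given by

$$\|f\|_*^2=N_*(f)^2+\langle Df,f\rangle.$$

Then $\|\cdot\|\le N$ and $E$ is reflexive. It is strictly convex because $\|\cdot\|_*$ is smooth. For unit functionals $f,f'$,

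$$\langle D(f-f'),f-f'\rangle\le4-\|f+f'\|_*^2.$$

So the dual norm is weak$^*$ uniformly rotund, which is equivalent to uniform Gâteaux differentiability of $\|\cdot\|$. See [10, Section II.6] for this criterion and this renorming device. Differentiating $\frac12\|\cdot\|_*^2$ at $f$ shows that

$$f=j(v)\quad\Longrightarrow\quad f\in\partial\big(\tfrac12N^2\big)(v-Df).\tag{4.1}$$

We have $N_*(f)\ge|f_0|$. Since $N(s,z)\ge|s|+|z|/2$, we also have $N_*(1,g)=1$ for $|g|\le1/2$. It follows that $\|(1,0)\|=1/\sqrt2$. Testing with the functional $(1,-e_n/2)$ gives

$$s-z_n/2\le\sqrt2\,(1+2^{-n})\,\|(s,z)\|,\qquad n\ge1.\tag{4.2}$$

The mapping $Tv=(\sqrt2\,\|v\|,0)$ is nonexpansive and fixes $0$.

*The mapping $F$.* For $z\in\ell_2$, let $\mu(z)$ be the least $\mu\ge0$ with $\sum_n2^n(z_n-\mu)^+\le1$, and put

$$G(z)=\big(2^n(z_n-\mu(z))^+\big)_{n\ge1}.$$

The coordinates of $G(z)$ have sum $1$ when $\mu(z)>0$. The first-order optimality condition shows that $G(z)$ is the unique maximizer of $\langle z,y\rangle-\frac12\sum_n2^{-n}y_n^2$ over the weakly compact convex set $\{y:\ y_n\ge0,\ \sum_ny_n\le1\}$. Hence $G$ is monotone in $\ell_2$. If $z^m\to z$ in norm, every weak cluster point of $G(z^m)$ is a maximizer for $z$. So $G$ is demicontinuous. Also $G(0)=0$ and $|G(z)|\le1$.

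Furthermore,

$$|G(z)-G(z')|\le2\sum_n2^n|z_n-z_n'|.\tag{4.3}$$

This is clear if $\mu(z)=\mu(z')$. If $\mu(z)>\mu(z')$, the positive part of $G(z)_n-G(z')_n$ is at most $2^n|z_n-z'_n|$. The sum of the negative parts is at most the sum of the positive parts, since $\sum_nG(z)_n=1\ge\sum_nG(z')_n$. This proves (4.3).

Put $H(s,z)=(0,G(z))$ and $F=I+H$. Let $v,v'\in E$ and $f=j(v-v')$. Let $z$ be the $\ell_2$-component of $v-Df-v'$. If $z\ne0$, then by (4.1) the $\ell_2$-component of $f$ is a positive multiple of $z$. If $z=0$, then $H(v-Df)=H(v')$. In both cases $\langle H(v-Df)-H(v'),f\rangle\ge0$. By (4.3),

$$|H(v)-H(v-Df)|\le2\sum_{n\ge1}8^{-n}|f_n|\le\tfrac27|f|.$$

Therefore

$$\langle Fv-Fv',f\rangle\ge\|v-v'\|^2-\tfrac27|f|^2\ge\tfrac47\|v-v'\|^2.$$

So $F$ has the stated properties.

*The iterates.* We make $G$ select a new coordinate at each step, as in the classical lower bounds for subgradient methods [16]. Choose a strictly decreasing sequence $\zeta_k\in(0,\lambda_k]$ with $\sum_k\zeta_k^2$ as small as desired. Put $\pi_k=\prod_{l<k}\frac{1-\lambda_l}{2}$, and choose $n_1<n_2<\cdots$ with

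$$2^{-n_k}\le\pi_k(\zeta_k-\zeta_{k+1})/2.$$

In particular, $2^{-n_k}\le\lambda_k$. Start from $x_1=(0,\sum_k\zeta_ke_{n_k})$.

Here $\tilde S_k=(I+T)/2$. The sequence is bounded, since $\|x_{k+1}\|\le(1-\lambda_k)\|x_k\|+\lambda_k$. Write $x_k=(\xi_k,z^k)$ and $\tau_k=(\xi_k+\sqrt2\|x_k\|)/2$. Then $\xi_k,\tau_k\ge0$ and

$$\xi_{k+1}=(1-\lambda_k)\tau_k,\qquad z^{k+1}=(1-\lambda_k)z^k/2-\lambda_kG(z^k/2).$$

We claim that $z^k_{n_l}=\pi_k\zeta_l$ for $l\ge k$, and that all other coordinates of $z^k$ are nonpositive. This holds for $k=1$. If it holds for $k$, then

$$\mu(z^k/2)=\pi_k\zeta_k/2-2^{-n_k}\ge\pi_k\zeta_{k+1}/2,\qquad G(z^k/2)=e_{n_k}.$$

Hence $z^{k+1}_{n_k}=\pi_{k+1}\zeta_k-\lambda_k\le-\lambda_k/2$, and the claim holds for $k+1$.

Now (4.2) with $n=n_k$ gives $\sqrt2\|x_{k+1}\|\ge(\xi_{k+1}+\lambda_k/4)/(1+\lambda_k)$. Thus

$$\tau_{k+1}\ge\frac{(1-\lambda_k)\tau_k+\lambda_k/8}{1+\lambda_k},\qquad\text{that is,}\qquad\frac1{16}-\tau_{k+1}\le\frac{1-\lambda_k}{1+\lambda_k}\Big(\frac1{16}-\tau_k\Big).$$

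By (L2), $\liminf_k\tau_k\ge1/16$. By (L1), $\liminf_k\xi_k\ge1/16$ as well. So no subsequence of $\{x_k\}$ converges weakly to $0$. $\square$

If $\|x_1\|\le1$ and $\lambda_k\le1/4$ for all $k$, then $\|F\tilde S_kx_k\|\le2\le\lambda_k^{-1/2}$ in this example. No step is then subdivided, so the subdivided method fails too.
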